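\documentclass[11pt]{amsart}

\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Rank-one covectors and the latent likelihood]{Rank-one covectors and the gradient of the latent Lotka--Volterra likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Capit\'an, Meg\'ias and Sard\'on showed that the likelihood produced by a Gaussian moment filter for the stochastic Lotka--Volterra system can be differentiated exactly by one backward sweep, with explicit maps and at a cost of the same order as the filter. We give a simpler proof of this theorem, including all of its closed formulas. The backward maps are affine in the incoming covector, so they need only be checked on covectors of the form $(\theta,-\frac12\theta\theta^\top)$. On these, the corrected mean, the corrected covariance and the likelihood term of a measurement update combine into a single Gaussian log-density with a shifted argument. Its derivative is the whole backward map of the update, and no derivative of the gain, of the corrected mean or of the corrected covariance has to be computed.
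\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Microbiome time series \cite{Caporaso2011} record the abundances of many taxa at irregular times and with substantial error. A dynamical model can be fitted to them by regarding the true abundances as hidden and evaluating the likelihood with a filter. For $S$ interacting taxa such a model has about $S^2$ parameters, so the fit depends on having a cheap gradient. Capit\'an, Meg\'ias and Sard\'on \cite[Theorem~5.4 and Appendix~A]{CMS2026} provided one for a Gaussian moment filter of the stochastic Lotka--Volterra (LV) system. It is obtained by carrying a covector backwards through the filter, with an explicit map for each kind of step. The present paper concerns the proof of that theorem.

That some backward sweep returns the gradient cheaply is the principle of reverse-mode differentiation \cite{GriewankWalther2008}. The work lies in identifying its maps, above all for the measurement update. An update has three outputs: a mean, a covariance and a likelihood term. Each depends on the incoming covariance through a matrix inverse. In \cite{CMS2026} the three are differentiated separately, paired with a general covector, and regrouped.

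The same calculation has a history in linear filtering. For linear Gaussian models the score can be expressed through a smoother \cite{SegalWeinstein1989,KoopmanShephard1992}, but there the filter gives the exact conditional law, which the LV filter does not. Closest to \cite{CMS2026} is the work of Parellier, Barrau and Bonnabel \cite{Parellier2023}, who obtained the backward map of the Kalman update for a general loss. They pass to the information form, use two different expressions for the gain, and add the contributions along a dependency diagram. Their method was carried over to covariance losses of the extended Kalman filter in \cite{Benhamou2024}, and their formulas were combined with the modified Bryson--Frazier smoother in \cite{Colemont2026}. We avoid treating the three outputs separately by choosing the covector so that they merge before anything is differentiated.

\subsection*{Main results}
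The argument consists of two elementary observations and their application.

\begin{enumerate}[label=(\roman*), leftmargin=2.2em]
\item \emph{Rank-one covectors suffice} (Proposition~\ref{prop:test}). An affine formula for a backward map is correct as soon as it is correct on the covectors $(\theta,-\frac12\theta\theta^\top)$, $\theta\in\R^S$.

\item \emph{The update is one Gaussian log-density} (Proposition~\ref{prop:square}). Paired with such a covector, an update amounts to evaluating its own likelihood term at a shifted prediction error.

\item \emph{The gradient theorem} (Theorem~\ref{thm:latent}). From (i), (ii) and the derivative of a Gaussian log-density we recover the theorem of \cite{CMS2026} in full: the same filter, with gaps, missing entries, known perturbations and symmetrisation, the same backward maps, and the same operation counts.
\end{enumerate}

The theorem and its formulas are due to \cite{CMS2026}, and our tools are classical. Summing one-step identities along a trajectory is the usual justification of the adjoint method \cite{GriewankWalther2008,SanzSerna2016}. Observation (i) is polarisation. Observation (ii) is the exponential tilting of a Gaussian law, and transforms of the conditional law are a known route to the Kalman filter itself (see, for instance, \cite{Rathore2019}). Our contribution is to combine (i) and (ii) in order to differentiate the filter, which we have not seen done elsewhere.

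Section~\ref{sec:lift} defines backward maps and proves (i). Section~\ref{sec:filter} describes the filter, and Section~\ref{sec:latent} proves (ii) and (iii). Sections~\ref{sec:discussion} and~\ref{sec:concl} compare the proof with the earlier ones and sum up.

\section{The cotangent lift on rank-one covectors}
\label{sec:lift}

A state is a pair $Z=(m,P)$ in the space $\mathcal Z$ of vectors $m\in\R^S$ and symmetric $S\times S$ matrices $P$. A covector $\lambda=(\bar m,\bar P)$ belongs to the same space, and the pairing is
\[
  \langle\lambda,Z\rangle=\bar m\cdot m+\langle\bar P,P\rangle,
  \qquad \langle M,N\rangle=\tr(M^\top N).
\]
We write $\odot$ for the entrywise product and $\Pi(M)=\frac12(M+M^\top)$. Since $\langle\Pi(M),N\rangle=\langle M,N\rangle$ for symmetric $N$, the map $\Pi$ may be dropped or inserted in any pairing with a symmetric matrix.

A \emph{step} consists of a new state $Z^+$ and a cost $\ell$, both smooth functions of the current state $Z$ and of parameters $u\in\R^p$ on some open set. The symbol $\delta$ denotes the differential with respect to $(Z,u)$. Covectors are always held fixed under $\delta$.

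\begin{definition}[Backward map]
\label{def:back}
The \emph{backward map} of a step at $(Z,u)$ sends $\lambda^+=(\bar m^+,\bar P^+)\in\mathcal Z$ to the unique pair $(\lambda,\gamma)\in\mathcal Z\times\R^p$ such that
\begin{equation}
  \delta\ell+\langle\lambda^+,\delta Z^+\rangle
  =\langle\lambda,\delta Z\rangle+\gamma\cdot\delta u
  \qquad\text{for all }(\delta Z,\delta u)\in\mathcal Z\times\R^p.
  \label{eq:pull}
\end{equation}
\end{definition}

In the language of \cite{CMS2026}, this is the cotangent lift of the step plus the gradient of its cost. To check a candidate for it, we may restrict attention to the \emph{rank-one covectors}
\begin{equation}
  \lambda_\theta=\bigl(\theta,-\tfrac12\theta\theta^\top\bigr),\quad\theta\in\R^S,
  \qquad\text{for which}\qquad
  \langle\lambda_\theta,Z\rangle=\theta\cdot m-\tfrac12\theta^\top P\theta .
  \label{eq:rankone}
\end{equation}

\begin{proposition}[Rank-one covectors suffice]
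\label{prop:test}
An affine map $\lambda^+\mapsto(\lambda,\gamma)$ that satisfies \eqref{eq:pull} at every $\lambda^+=\lambda_\theta$ is the backward map.
\end{proposition}

\begin{proof}
For fixed $(\delta Z,\delta u)$, the two sides of \eqref{eq:pull} differ by an affine function $\alpha+\mu\cdot\bar m^++\langle M,\bar P^+\rangle$, with $M$ symmetric. By hypothesis the polynomial $\alpha+\mu\cdot\theta-\frac12\theta^\top M\theta$ vanishes identically, so $\alpha$, $\mu$ and $M$ are zero.
\end{proof}

\section{The model and its filter}
\label{sec:filter}

In the model of \cite{CMS2026}, the hidden log-abundances solve $\mathrm d\zeta=(c+Ae^{\zeta})\,\mathrm dt+\diag(\sigma)\,\mathrm dW$. A sample $Y$ reports some of the coordinates of $\zeta$, the $j$th with a Gaussian error of standard deviation $\eta_j$. The parameter vector is $u=(c,A,\sigma,\eta)$, of length $p=S^2+3S$. Exponentials and squares of vectors are taken entrywise, and $\diag$ turns a vector into a diagonal matrix and a matrix into its diagonal. For $\Sigma\succ0$, let
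\[
  s(y,\Sigma)=\tfrac12\log\det(2\pi\Sigma)+\tfrac12y^\top\Sigma^{-1}y
\]
be the negative log-density of $\mathcal N(0,\Sigma)$ at $y$.

\begin{definition}[Filter and latent likelihood \cite{CMS2026}]
\label{def:filter}
Let $Z_0=(m_0,P_0)$, with $P_0\succeq0$, be independent of $u$. The \emph{filter} produces $Z_1,\dots,Z_n$ by a fixed sequence of $n$ steps, each of one of three kinds.

A \emph{prediction} over a time $\Delta t>0$ has cost $\ell=0$. With $x=\exp(m+\frac12\diag P)$ and $E=I+\Delta t\,A\diag(x)$, it returns
\begin{equation}
  m^+=m+\Delta t\,(c+Ax),\qquad
  P^+=\Pi\bigl(EPE^\top+\Delta t\diag(\sigma^2)\bigr).
  \label{eq:pred}
\end{equation}

An \emph{update} uses a sample $Y$ and the matrix $H$ that selects its coordinates. With $R=H\diag(\eta^2)H^\top$ and
\[
  v=Y-Hm,\qquad \Sigma=HPH^\top+R,\qquad G=\Sigma^{-1},\qquad \K=PH^\top G,
\]
it returns
\begin{equation}
  m^+=m+\K v,\qquad P^+=\Pi(P-\K HP),\qquad \ell=s(v,\Sigma).
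  \label{eq:upd}
\end{equation}

A \emph{shift} adds a known vector to $m$, keeps $P$, and has cost $\ell=0$.

We call $u$ \emph{admissible} if every $\Sigma$ encountered is positive definite. The \emph{latent negative log-likelihood} is then $J(u)=\sum_{i=0}^{n-1}\ell_i$, where $\ell_i$ is the cost of the step from $Z_i$ to $Z_{i+1}$.
\end{definition}

Predictions and shifts are smooth everywhere, and updates are smooth on the open set $\Sigma\succ0$. Hence $J$ is smooth near every admissible $u$.

\begin{remark}[Noisy measurements are admissible]
If all $\eta_j>0$, then $u$ is admissible. Indeed, $P\succeq0$ gives $\Sigma\succeq R\succ0$, and each step preserves $P\succeq0$. For the update this follows from the Joseph form $P^+=(I-\K H)P(I-\K H)^\top+\K R\K^\top$, a consequence of $\K\Sigma=PH^\top$.
\end{remark}

\section{The latent-state lift}
\label{sec:latent}

\subsection{The update is one Gaussian log-density}

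The three outputs in \eqref{eq:upd} involve $G$ through $v^\top Gv$, $PH^\top Gv$ and $PH^\top GHP$. These are the constant, linear and quadratic parts of one square, and a rank-one covector puts that square together.

\begin{proposition}[Shifted prediction error]
\label{prop:square}
For an update with $\Sigma\succ0$ and every $\theta\in\R^S$,
\begin{equation}
  \ell+\langle\lambda_\theta,Z^+\rangle
  =\langle\lambda_\theta,Z\rangle+s(v+HP\theta,\Sigma).
  \label{eq:square}
\end{equation}
\end{proposition}

\begin{proof}
Put $b=HP\theta$. By \eqref{eq:rankone} and \eqref{eq:upd},
\[
  \langle\lambda_\theta,Z^+-Z\rangle=b^\top Gv+\tfrac12b^\top Gb=s(v+b,\Sigma)-s(v,\Sigma).\qedhere
\]
\end{proof}

The identity has a probabilistic meaning, which explains the choice \eqref{eq:rankone}. If $\zeta\sim\mathcal N(m,P)$, then $\langle\lambda_\theta,Z\rangle=-\log\E\,e^{-\theta\cdot\zeta}$. Weighting this law by $e^{-\theta\cdot\zeta}$ moves its mean to $m-P\theta$, and so moves the prediction error to $v+HP\theta$.

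To differentiate an update we therefore need only the differential of $s$. From $\delta\log\det\Sigma=\langle G,\delta\Sigma\rangle$ and $\delta G=-G\,\delta\Sigma\,G$, it is
\begin{equation}
  \delta s(y,\Sigma)=Gy\cdot\delta y+\bigl\langle\tfrac12\bigl(G-(Gy)(Gy)^\top\bigr),\delta\Sigma\bigr\rangle .
  \label{eq:score}
\end{equation}

\subsection{The gradient is one backward sweep}

We now list the maps $\lambda^+\mapsto(\lambda,\gamma)$ of \cite[Appendix~A]{CMS2026}, writing $x$, $\bar x$ and $\bar C$ for what are there called $\tilde x$, $\bar{\tilde x}$ and $\overline{PH^\top}$. Components of $\gamma=(\gamma_c,\gamma_A,\gamma_\sigma,\gamma_\eta)$ that are not displayed are zero. For a prediction,
\begin{equation}
\begin{gathered}
  \bar F=2\Delta t\,\bar P^+EP,\qquad
  \bar x_k=\textstyle\sum_jA_{jk}\bigl(\Delta t\,\bar m^+_j+\bar F_{jk}\bigr),\\
  \bar m=\bar m^++\bar x\odot x,\qquad
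  \bar P=\Pi\bigl(E^\top\bar P^+E+\tfrac12\diag(\bar x\odot x)\bigr),\\
  \gamma_c=\Delta t\,\bar m^+,\qquad
  \gamma_A=\Delta t\,\bar m^+x^\top+\bar F\diag(x),\qquad
  \gamma_\sigma=2\Delta t\,\sigma\odot\diag\bar P^+ .
\end{gathered}
\label{eq:backpred}
\end{equation}
For an update, with $\omega=Gv$ and $w=\K^\top\bar m^+$,
\begin{equation}
\begin{gathered}
  \bar v=\omega+w,\qquad \bar C=\bar m^+\omega^\top-2\bar P^+\K,\\
  Q=\tfrac12(G-\omega\omega^\top)-\Pi(w\omega^\top)+\K^\top\bar P^+\K,\\
  \bar m=\bar m^+-H^\top\bar v,\qquad
  \bar P=\Pi\bigl(\bar P^++H^\top QH+\bar CH\bigr),\qquad
  \gamma_\eta=2\eta\odot\diag(H^\top QH).
\end{gathered}
\label{eq:backupd}
\end{equation}
For a shift, $\lambda=\lambda^+$ and $\gamma=0$.

\begin{theorem}[Gradient of the latent likelihood; {\cite[Theorem~5.4]{CMS2026}}]
\label{thm:latent}
Let $u$ be admissible.
\begin{enumerate}[label=\textup{(\roman*)}, leftmargin=2.2em]
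\item The maps just listed are the backward maps of the three filter steps.
\item Set $\lambda_n=0$ and $g_n=0$. For $i=n-1,\dots,0$, let $(\lambda_i,\gamma_i)$ be the image of $\lambda_{i+1}$ under the map of step $i$ at $(Z_i,u)$, and let $g_i=g_{i+1}+\gamma_i$. Then $(\lambda_i,g_i)$ is the gradient of $J_i=\sum_{k\ge i}\ell_k$ as a function of $(Z_i,u)$. In particular, $g_0=\nabla J(u)$.
\item The filter and this sweep together take $\mathcal O(nS^3)$ operations for all $p$ components of the gradient. Central differences take $2p$ runs of the filter, or $\mathcal O(nS^5)$ operations.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), the shift is immediate. The maps \eqref{eq:backpred} and \eqref{eq:backupd} are affine in $(\bar m^+,\bar P^+)$, so by Proposition~\ref{prop:test} it is enough to verify \eqref{eq:pull} when $\bar m^+=\theta$ and $\bar P^+=-\frac12\theta\theta^\top$.

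\emph{Update.} Now $w=\K^\top\theta=GHP\theta$, and the auxiliary quantities in \eqref{eq:backupd} become
\[
  \bar v=G(v+HP\theta),\qquad \bar C=\theta\bar v^\top,\qquad Q=\tfrac12(G-\bar v\bar v^\top).
\]
By \eqref{eq:score}, $\bar v$ and $Q$ are the two partial gradients of $s$ at $(v+HP\theta,\Sigma)$. The differential of \eqref{eq:square} is therefore
\begin{align*}
  \delta\ell+\langle\lambda_\theta,\delta Z^+\rangle
  &=\langle\lambda_\theta,\delta Z\rangle
   +\bar v\cdot H(\delta P\,\theta-\delta m)
   +\bigl\langle Q,H\bigl(\delta P+2\diag(\eta\odot\delta\eta)\bigr)H^\top\bigr\rangle\\
  &=(\theta-H^\top\bar v)\cdot\delta m
   +\langle\bar P^++H^\top QH+\bar CH,\delta P\rangle+\gamma_\eta\cdot\delta\eta,
\end{align*}
which is \eqref{eq:pull}.

\emph{Prediction.} Put $\xi=E^\top\theta$, so that $\bar F=-\Delta t\,\theta(P\xi)^\top$ and $E^\top\bar P^+E=-\frac12\xi\xi^\top$. By \eqref{eq:pred},
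\[
  \langle\lambda_\theta,Z^+\rangle
  =\theta\cdot m+\Delta t\,\theta\cdot(c+Ax)-\tfrac12\xi^\top P\xi-\tfrac12\Delta t\,|\sigma\odot\theta|^2 .
\]
Since $\xi_k=\theta_k+\Delta t\sum_j\theta_jA_{jk}x_k$, the differential of this expression is
\[
  \theta\cdot\delta m+\langle E^\top\bar P^+E,\delta P\rangle
  +\gamma_c\cdot\delta c+\gamma_\sigma\cdot\delta\sigma
  +\sum_{j,k}\bigl(\Delta t\,\theta_j+\bar F_{jk}\bigr)\,\delta(A_{jk}x_k).
\]
The last sum is $\langle\gamma_A,\delta A\rangle+\bar x\cdot\delta x$, and $\bar x\cdot\delta x=(\bar x\odot x)\cdot(\delta m+\frac12\diag\delta P)$. This gives \eqref{eq:pull} again.

For (ii), vary $(Z_i,u)$ and let the later states follow. By (i),
\[
  \delta\ell_k=\langle\lambda_k,\delta Z_k\rangle-\langle\lambda_{k+1},\delta Z_{k+1}\rangle+\gamma_k\cdot\delta u,
  \qquad i\le k<n .
\]
The sum telescopes to $\delta J_i=\langle\lambda_i,\delta Z_i\rangle+g_i\cdot\delta u$. As $Z_0$ does not depend on $u$, the case $i=0$ gives $g_0=\nabla J(u)$.

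For (iii), store the states during the forward pass. In either direction a step then needs a bounded number of products, inverses and determinants of matrices with at most $S$ rows and columns, and $\mathcal O(S^2)$ entrywise operations, including the addition of $\gamma_i$. This is $\mathcal O(S^3)$ per step. Central differences evaluate $J$ twice for each of the $p=S^2+3S$ parameters.
\end{proof}

The variants used for fitting in \cite{CMS2026} follow at once. If several taxa share a noise parameter, the corresponding components of $g_0$ are added, and a ridge penalty on $A$ contributes its own gradient.

The covectors $\lambda_i$ met during the sweep are in general not of the form $\lambda_\theta$. This does no harm, because (i) is established for every covector before any steps are composed. The next remark, which the proof does not use, identifies the departure from that form.

\begin{remark}[Relation with smoothing]
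Put $\Lambda=2\bar P+\bar m\bar m^\top$, which vanishes exactly on the rank-one covectors, define $\Lambda^+$ likewise, and let $L=I-\K H$. At $\lambda^+=\lambda_\theta$, the values of $\bar C$ and $Q$ found above give $\bar P=\frac12(H^\top GH-\bar m\bar m^\top)$. By \eqref{eq:backupd}, adding a symmetric matrix $B$ to $\bar P^+$ adds $L^\top BL$ to $\bar P$. Taking $\theta=\bar m^+$ and $B=\frac12\Lambda^+$, we obtain for every covector
\[
  \bar m=L^\top\bar m^+-H^\top Gv,\qquad \Lambda=L^\top\Lambda^+L+H^\top GH .
\]
This is the update of the modified Bryson--Frazier smoother \cite{Bierman1973}, as written in \cite[Section~4.1]{Colemont2026}.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The simplification is in the update. The derivation in \cite[Appendix~A]{CMS2026} starts from three differentials, the scalar $\delta\ell$, the vector $\delta m^+$ and the matrix $\delta P^+$. They have ten terms in all, which must be paired with the covector, transposed and collected. Here only the first of the three, formula \eqref{eq:score}, is computed. A completed square and the vanishing of a quadratic polynomial replace the other two. The proof also accounts for the shape of the answer: $\bar v$ and $Q$ are the two partial gradients of a Gaussian negative log-density, extended affinely from the rank-one covectors.

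Compared with \cite{Parellier2023}, we need no information form, no second expression for the gain and no dependency diagram. Only $\Sigma$ is inverted, whereas the information form inverts $P$ and $R$. The argument thus applies unchanged when some $\eta_j$ vanish, provided that $u$ is admissible, a case that occurs in the fits reported in \cite{CMS2026}.

The remaining parts were already short. Our treatment of the prediction is the product rule, as in \cite{CMS2026}, applied to a scalar quadratic form instead of a matrix product. The telescoping sum does the work of the induction in \cite[Theorem~2.2]{CMS2026}, and the operation count is the same. As in that paper, exactness refers to the gradient of the filter's likelihood. How well this approximates the likelihood of the diffusion is a separate question, which we do not address.

\section{Conclusions}
\label{sec:concl}

A step of a Gaussian filter can be differentiated by following the single quadratic polynomial $\theta\cdot m-\frac12\theta^\top P\theta$ through it. For a measurement update, this polynomial and the likelihood term merge into one Gaussian log-density. Its derivative, the product rule for the prediction and a telescoping sum prove the gradient theorem of Capit\'an, Meg\'ias and Sard\'on together with its explicit formulas.

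\begin{thebibliography}{99}

\bibitem{Caporaso2011}
J.~G. Caporaso et al.
Moving pictures of the human microbiome.
\emph{Genome Biology}, 12:R50, 2011.

\bibitem{CMS2026}
J.~A. Capit\'an, A.~Meg\'ias, and C.~Sard\'on.
Cotangent-lift inference of stochastic microbial dynamics.
arXiv:2611.14423, 2026.

\bibitem{GriewankWalther2008}
A.~Griewank and A.~Walther.
\emph{Evaluating Derivatives: Principles and Techniques of Algorithmic Differentiation}.
SIAM, second edition, 2008.

\bibitem{SegalWeinstein1989}
M.~Segal and E.~Weinstein.
A new method for evaluating the log-likelihood gradient, the Hessian, and the Fisher information matrix for linear dynamic systems.
\emph{IEEE Transactions on Information Theory}, 35:682--687, 1989.

\bibitem{KoopmanShephard1992}
S.~J. Koopman and N.~Shephard.
Exact score for time series models in state space form.
\emph{Biometrika}, 79:823--826, 1992.

\bibitem{Parellier2023}
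C.~Parellier, A.~Barrau, and S.~Bonnabel.
Speeding up backpropagation of gradients through the Kalman filter via closed-form expressions.
arXiv:2303.16846, 2023.

\bibitem{Benhamou2024}
J.~Benhamou, S.~Bonnabel, and C.~Chapdelaine.
Backpropagation-based analytical derivatives of EKF covariance for active sensing.
arXiv:2402.17569, 2024.

\bibitem{Colemont2026}
T.~Colemont, B.~Evens, T.~G.~F. Li, and F.~De~Ceuster.
Modified Bryson--Frazier smoothing and hyperparameter learning for temporal Gaussian process regression.
arXiv:2608.17595, 2026.

\bibitem{SanzSerna2016}
J.~M. Sanz-Serna.
Symplectic Runge--Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more.
\emph{SIAM Review}, 58:3--33, 2016.

\bibitem{Rathore2019}
S.~Rathore, S.~N. Sharma, and S.~H. Nagarsheth.
The universality of the Kalman filter: a conditional characteristic function perspective.
arXiv:1910.03446, 2019.

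\bibitem{Bierman1973}
G.~J. Bierman.
Fixed interval smoothing with discrete measurements.
\emph{International Journal of Control}, 18:65--75, 1973.

\end{thebibliography}

\end{document}
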